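# MEMORY AGAINST CLUSTERING: EXACT LIMIT SETS OF ATTENTION RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Attention Residuals, each layer uses its own query to reweight all earlier outputs. Two-pole clustering is known for a continuous model in which this reweighting is prescribed and common to all stored outputs. We study the discrete recurrence itself, with content-dependent keys, layer-dependent depth queries, and arbitrary bounded causal attention scores. For a generic value matrix, the outcome depends on whether the spectral radius is an eigenvalue. If it is, consensus from a hemisphere persists for every bounded query sequence, although two alternating queries can destroy almost-everywhere two-pole clustering. If it is not, as for most large Gaussian matrices, we determine the limit set of every token. For almost every input and independent Gaussian queries of large fixed variance, with high probability, each token accumulates exactly on the whole sphere or on a closed hemisphere of an invariant subspace. It visits every open part of this set at a positive fraction of layers. The subspace is selected by the largest positive eigenvalue along which all embeddings in the token's prefix have the same sign. It does not depend on the attention scores. For random inputs in dimension $d$, all but the first $O(\log d)$ tokens fill the whole sphere.

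## 1 INTRODUCTION

A residual stream passes the sum of all earlier outputs to each layer. Attention Residuals (Kimi Team, 2026) instead store these outputs and let each layer retrieve a softmax average of them with a learned query. Two consecutive layers can therefore see very different representations of the same token.

With ordinary residual connections, deep attention often drives tokens toward the leading eigenspace of the value matrix (Geshkovski et al., 2023; Karagodin et al., 2024; Abella et al., 2025). Anonymous (2026) asked whether this spectral clustering survives Attention Residuals, and under which assumptions. That paper proves almost-everywhere convergence to two poles for a positive-definite value matrix and a block-structured score matrix. Its model is continuous in depth, its history weights do not depend on the tokens, and all stored outputs are rescaled by a common factor. The last condition reduces the dynamics to an ordinary differential equation. It also removes the ability of different layers to prefer different memories.

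We keep that ability and find that it changes the answer. A query can balance stored outputs so that their dominant components cancel. Normalization then magnifies what remains, and the result is written back to memory. This cycle can sustain subdominant eigendirections forever, and we identify exactly which ones.

Our main results are as follows.

- **Persistence of clustering (Section 4, Theorem 4.1).** Suppose that a simple positive eigenvalue dominates the spectrum in modulus. Inputs in its hemisphere reach consensus at a polynomial rate, for all bounded scores and all bounded or Gaussian queries. Under sufficiently local attention, inputs away from the equator converge to the poles given by their initial signs.
- **Failure of almost-everywhere clustering (Section 4, Proposition 4.2).** For matrices within the regime of Anonymous (2026), two alternating queries prevent convergence on an open set of inputs.
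- **Exact limit sets (Section 5, Theorem 5.1).** For every other generic value matrix and large Gaussian queries, the limit set of each token is the intersection of the sphere with an explicit cone. This holds for every generic input and all bounded scores, with probability tending to one as the query variance grows.

The third result is the main one. All three concern a single-head causal network whose value matrix is shared across depth.

## 2 BACKGROUND

**Attention over depth.** Let $d\ge2$, let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and write $\hat y=y/\|y\|$, with $\hat0=0$. The input consists of nonzero embeddings $u_1,\dots,u_N$. Token $i$ stores $v_{i,0}=u_i$. At layer $n\ge0$, it reads its memory with the depth query $w_n\in\mathbb R^d$:

$$
z_i^n=\sum_{k=0}^n\alpha_{i,k}^n v_{i,k},\qquad 
\alpha_{i,k}^n=\frac{e^{\langle w_n,\hat v_{i,k}\rangle}}{\sum_{k'=0}^n e^{\langle w_n,\hat v_{i,k'}\rangle}}. \tag{1}
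$$

It then stores the output of causal attention:

$$
x_i^n=\hat z_i^n,\qquad f_i^n=\sum_{j\le i}p_{ij}^n x_j^n,\qquad v_{i,n+1}=Vf_i^n. \tag{2}
$$

This is the Full Attention Residual recurrence, with the constant factor of RMS normalization absorbed into $w_n$. Multiplying $V$ and all $u_i$ by one positive number changes no direction. In lemmas and proofs we therefore take $\|V\|_{\rm op}\le1$ and $\|u_i\|\le1$, so that every vector in (1)–(2) other than $w_n$ has norm at most one.

**Causal attention.** We need only one property of the token weights.

**Assumption 1.** *The weights $p_{ij}^n$ are measurable functions of $w_0,\dots,w_n$. They satisfy $\sum_{j\le i}p_{ij}^n=1$ and $p_{ij}^n\ge p_*$ for $j\le i$, where $p_*>0$ is a constant.*

This holds for the softmax of the scores $d^{-1/2}\langle x_i^n,W_nx_j^n\rangle$ whenever the query–key products $W_n$ are bounded. Bounded positional biases are also allowed.

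**Tempered queries.** We call $(w_n)$ *tempered* if

$$
\sup_n\frac1{n+1}\sum_{k\le n}e^{t\|w_k\|}<\infty\quad\text{for every }t>0.
$$

Bounded sequences are tempered. So, almost surely, are independent identically distributed Gaussian sequences. A sequence *decays polynomially* if it is $O(n^{-\gamma})$ for some $\gamma>0$.

## 3 LIMIT CONES AND MEMORY POTENTIALS

### 3.1 Limit cones

**Assumption 2.** *(a) The matrix $V$ is invertible and has $d$ distinct complex eigenvalues. No positive eigenvalue has the same modulus as another eigenvalue.*

*(b) Each $u_i$ has a nonzero coefficient on every vector of a complex eigenbasis of $V$.*

Part (a) holds for almost every matrix, and part (b) then holds for almost every input. We call $V$ *Perron* if it has a simple positive eigenvalue that strictly exceeds the modulus of every other eigenvalue. Under (a), a matrix is non-Perron exactly when its spectral radius is not an eigenvalue.

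Let $\lambda>0$ be a simple eigenvalue whose modulus is shared by no other eigenvalue. Decompose

$$
\mathbb R^d=L_\lambda\oplus\mathbb Re_\lambda\oplus M_\lambda .
$$

Here $e_\lambda$ is a unit eigenvector, and $L_\lambda$ and $M_\lambda$ are the real invariant subspaces for the eigenvalues of larger and smaller modulus. Let $\phi_\lambda(y)$ be the coefficient of $e_\lambda$ in $y$, and let $P_\lambda y$ be the component in $M_\lambda$. We orient $e_\lambda$ so that $\phi_\lambda(u_1)\ge0$. There are norms $|\cdot|$ on the two subspaces and a constant $\kappa\in(0,1)$ such that

$$
|V^{-1}y|\le\kappa\lambda^{-1}|y|\ \text{ on }L_\lambda,\qquad |Vy|\le\kappa\lambda|y|\ \text{ on }M_\lambda. \tag{3}
$$

Under Assumption 2, let $\lambda(i)$ be the largest positive eigenvalue $\lambda$ for which $\phi_\lambda(u_1),\dots,\phi_\lambda(u_i)$ are all positive. The **limit cone** of token $i$ is

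$$
\mathcal C_i=\begin{cases}L_{\lambda(i)}+[0,\infty)\,e_{\lambda(i)},&\text{if such an eigenvalue exists},\\ \mathbb R^d,&\text{otherwise.}\end{cases} \tag{4}
$$

These cones are convex, satisfy $V\mathcal C_i=\mathcal C_i$, and increase with $i$.

We will test the memory against directions $\theta\in\mathbb S$. Define

$$
G_i=\{\theta\in\mathbb S:\langle\theta,y\rangle>0\text{ for some }y\in\mathcal C_i\},\qquad T\theta=\frac{V^\top\theta}{\|V^\top\theta\|}.
$$

Let $E_*$ be the real invariant subspace for the eigenvalues of maximal modulus.

**Lemma 3.1.** *Suppose that Assumption 2 holds and $V$ is non-Perron.*

*(a) If $\theta\in\mathbb S\setminus E_*^\perp$, then for every $j$ there is $k\ge1$ with $\langle\theta,V^ku_j\rangle>0$. These directions are dense in $\mathbb S$ and belong to every $G_i$.*

*(b) If $\theta\in G_i$, then $\langle\theta,V^ku_j\rangle>0$ for some $j\le i$ and $k\ge1$.*

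*(c) There is a continuous function $J_i:\mathbb S\to[0,\infty]$, finite exactly on $G_i$, such that $J_i(T\theta)\le\kappa J_i(\theta)$ for some $\kappa\in(0,1)$.*

The proof is in Appendix C.1. The next lemma, proved in Appendix C.2, shows that a coordinate of constant sign suppresses all weaker eigenspaces.

**Lemma 3.2 (Forgetting).** *Let $\lambda$ and $\kappa$ be as in (3). Put $P=P_\lambda$, and let $\phi$ be $\phi_\lambda$ or $-\phi_\lambda$. Suppose that Assumption 1 holds, the queries are tempered, and token $i$ satisfies the following.*

1. *$\phi(v_{i,k})>0$ for every $k$, and $\liminf_n n^{-1}\sum_{k\le n}\phi(v_{i,k})>0$.*
2. *For some $\zeta>\kappa$ and all $n$, one has $\phi(f_i^n)\ge\zeta p_{ii}^n\phi(x_i^n)$.*
3. *$\|Px_j^n\|$ decays polynomially for every $j<i$.*

*Then $\|Px_i^n\|$ decays polynomially.*

### 3.2 Memory potentials

All possible reads at one layer are encoded by a convex function. For a scale $\beta>0$, define

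$$
H_j^n(\omega)=\frac1\beta\log\Big(\frac1{n+1}\sum_{k\le n}\|v_{j,k}\|\,e^{\beta\langle\omega,\hat v_{j,k}\rangle}\Big),\qquad g_j^n(w)=\nabla H_j^n(w/\beta).
$$

For $\theta\in\mathbb S$ and $c>0$, let

$$
\nu_j^n(\theta,c)=\frac1{n+1}\#\{k\le n:\langle\theta,v_{j,k}\rangle\ge c\}.
$$

**Lemma 3.3.** *Write $H=H_j^n$ and $g=g_j^n$.*

*(a) $H$ is smooth and convex, $\|\nabla H\|\le1$, and $\langle\omega,\nabla H(\omega)\rangle\ge H(\omega)$.*

*(b) $g$ is $1$-Lipschitz, and $z_j^n$ is a positive multiple of $g(w_n)$.*

*(c) If $\nu_j^n(\theta,c)\ge\nu>0$, then for $\omega\ne0$,*
$$
H(\omega)\ge\|\omega\|\big(c-\|\hat\omega-\theta\|\big)-\beta^{-1}\log\frac1{c\nu}.
$$

*(d) In an axis-parallel cube of side $h$, the set $\{w:\|g(w)\|\le\eta\}$ has volume at most $4d^2\eta h^{d-1}$, for every $0<\eta\le1/2$.*

The proof is in Appendix C.3. By (d), Gaussian queries almost surely never produce $z_j^n=0$.

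## 4 LONG-TIME BEHAVIOUR FOR PERRON VALUE MATRICES

In this section, $e=e_\lambda$ and $\phi=\phi_\lambda$ belong to the dominant eigenvalue. Assumption 2 is not needed.

**Theorem 4.1 (Persistence of clustering).** *Suppose that $V$ is Perron, Assumption 1 holds, and the queries are tempered.*

*(a) If $\phi(u_i)>0$ for every $i$, then every $\|x_i^n-e\|$ decays polynomially.*

*(b) For each $a>0$ there is $\epsilon=\epsilon(V,a)>0$ with the following property. Suppose that, for all $i$ and $n$,*
$$
|\phi(\hat u_i)|\ge a,\qquad \sum_{j\le i}p_{ij}^n\|x_i^n-x_j^n\|\le\epsilon .
$$
*Then every $\|x_i^n-s_ie\|$ decays polynomially, where $s_i=\operatorname{sign}\phi(u_i)$.*

The proof is in Appendix C.4. For softmax attention with $W_n=m_0I$ and unit directions, equation (33) of Anonymous (2026) bounds the sum in (b) by $(2\sqrt d\log N/m_0)^{1/2}$. Thus (b) applies for large $m_0$, and it predicts each token's pole from its embedding.

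The band around the equator excluded in (b) cannot be replaced by a null set.

**Proposition 4.2 (Two queries prevent clustering).** *Let $N\ge2$ and $V=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where $\lambda_1\ge3\lambda_2$ and $\lambda_2\ge\dots\ge\lambda_d>0$. Use softmax attention with $W_n=m_0I$ and $m_0\ge40\sqrt d$, and set $w_n=(-1)^n\beta e$. For every sufficiently large $\beta$, there is a nonempty open set of inputs on which*
$$
(-1)^n\langle x_2^n,e\rangle\ge0.6\quad\text{for all large }n.
$$

The proof is in Appendix C.5.

*Remark 4.3.* If also $m_0>2(\lambda_1/\lambda_d)^2\sqrt d\log N$, these matrices satisfy Assumption 1 of Anonymous (2026). The almost-everywhere theorem proved there for common reweighting therefore does not extend to layer-dependent queries, even bounded ones of period two.

## 5 EXACT LIMIT SETS FOR NON-PERRON VALUE MATRICES

From now on, the queries are independent with law $\mathcal N(0,\sigma^2I_d)$. An event holds *with high probability* if its probability tends to one as $\sigma\to\infty$, with $V$, $p_*$ and the input fixed. Each event concerns the infinite network at one fixed value of $\sigma$.

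**Theorem 5.1 (Exact limit sets).** *Suppose that Assumptions 1 and 2 hold and $V$ is non-Perron. With high probability, the following statements hold for every token $i$.*

*(a) The distance from $x_i^n$ to $\mathcal C_i$ decays polynomially.*

*(b) Every open set $O$ that meets $\mathcal C_i\cap\mathbb S$ satisfies*
$$
\liminf_{n\to\infty}\frac1n\#\{k<n:x_i^k\in O\}>0.
$$

*In particular, the set of limit points of $(x_i^n)_{n\ge0}$ is exactly $\mathcal C_i\cap\mathbb S$.*

For example, take $V=\operatorname{diag}(2,1,-3)$ and the embeddings $(1,1,1)$, $(-1,1,1)$, $(1,-1,1)$. The first token fills the half circle $\{y_1\ge0,\ y_2=0\}$. The second fills the hemisphere $\{y_2\ge0\}$. The third fills the sphere. In the ordinary residual flow, the first token converges to $(1,0,0)$.

**Corollary 5.2.** *On the event of Theorem 5.1, no token converges, and*
$$
\limsup_n\|x_i^n-x_j^n\|\ge\sqrt2\quad\text{whenever }\mathcal C_i\ne\mathcal C_j .
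$$
*If the embeddings are drawn independently from densities symmetric about the origin, then $\mathbb P(\mathcal C_i\ne\mathbb R^d)\le d\,2^{1-i}$.*

The proofs are in Appendix C.11. The argument for the theorem has three stages.

- A stored direction can be written back to memory without being cancelled by the other tokens (Lemma 5.3). A suitable query also increases its margin (Lemma 5.4).
- Each token acquires every direction of $G_i$, and renews these directions at a positive fraction of layers (Lemmas 5.5–5.7).
- Lemma 3.2 confines the token to $\mathcal C_i$. Convex duality then shows that the token reads points throughout this cone.

**Writing to memory.** The first two lemmas concern one layer with a fixed memory. We omit the index $n$ on the potentials. Where $H_j(\omega)>0$, put

$$
\Gamma_j(\omega)=\frac{H_j(\omega)}{\|\nabla H_j(\omega)\|}.
$$

By Lemma 3.3(a), this is well defined and $\Gamma_j\ge H_j$.

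**Lemma 5.3 (Writing).** *For each $b\in(0,1]$ there are $\delta,\mathfrak v>0$, depending only on $b,p_*,N,d$, with the following property. Let $\beta\ge1/\delta$, $\|\omega_0\|\le2$ and $j\le i$. Suppose that*
$$
H_j(\omega_0)\ge b,\qquad H_l(\omega_0)\ge-\delta\quad\text{for all }l\le i.
$$
*Then there is a set of queries of volume at least $\mathfrak v$, within distance one of $\beta\omega_0$, for which*
$$
\langle\omega_0,f_i^n\rangle\ge\tfrac14p_*\Gamma_j(\omega_0)\ge\tfrac14p_*b .
$$

This estimate loses a constant factor at each use. The next lemma recovers the loss when the margin is small.

**Lemma 5.4 (Amplification).** *For $\Lambda\ge1$ and $r\in(0,1/2]$, there is $c_0=c_0(\Lambda,r,p_*)\in(0,1]$ with the following property. If $0<c\le c_0$, $\theta\in\mathbb S$, and $H_i\ge c$ on the closed ball $\overline B(\theta,r)$, then some $\omega_0$ in this ball satisfies*
$$
\tfrac14p_*\Gamma_i(\omega_0)-\|\omega_0-\theta\|\ge\Lambda c .
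$$

The proofs are in Appendices C.6 and C.7.

**Renewal of memory.** The next three lemmas use the hypotheses of Theorem 5.1. They are proved in Appendices C.8–C.10.

**Lemma 5.5 (Acquisition).** *For each $i$ and $\theta\in G_i$, there are $c,D>0$ such that, with high probability, $\langle\theta,v_{i,k}\rangle\ge c$ for some $k\le\sigma^D$.*

**Lemma 5.6 (Retention).** *For each $i$ and $a>0$, there are $c,D>0$ such that, with high probability,*
$$
\nu_i^n(\theta,c)\ge\sigma^{-D}\quad\text{for all }n\ge\sigma^D\text{ and all }\theta\text{ with }J_i(\theta)\le a .
$$

**Lemma 5.7 (Recurrence).** *With high probability, simultaneously for all $i$ and all $\theta\in G_i$,*
$$
\liminf_{n\to\infty}\frac1n\sum_{k\le n}\langle\theta,v_{i,k}\rangle_+>0. \tag{5}
$$

*Remark 5.8.* Karagodin et al. (2024) organize residual causal dynamics by the eigenvalue of largest real part. Yi (2026) shows that the scores can overrule that spectral prediction. Here the relevant ordering is by modulus, and no bounded choice of scores changes the limit set. The non-Perron case is typical for independent Gaussian entries: the probability that an eigenvalue of largest modulus is real tends to zero as $d\to\infty$ (Rider & Sinclair, 2014, discussion after Theorem 1.3).

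## 6 CONCLUSION

For a generic value matrix, consensus from a spectral hemisphere survives all tempered depth queries exactly when the matrix is Perron. Even then, almost-everywhere clustering can fail. For non-Perron matrices, large Gaussian queries make each token fill the spherical part of an explicit cone, determined by the value matrix and finitely many signs of the input.

**Limitation.** The variance required by our proof is very large and depends on the input. The model has one head, a fixed value matrix, and no feed-forward layers. We do not classify Perron dynamics for general scores and mixed signs. We also do not decide whether two tokens with the same cone move together.

**Future work.** It remains to find the smallest variance at which Theorem 5.1 holds with positive probability, and to identify the distribution of visits within each cone.

# APPENDIX

## A ADDITIONAL BACKGROUND

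Let $\mathcal F_n$ be generated by $w_0,\dots,w_{n-1}$. The memory available at layer $n$ is $\mathcal F_n$-measurable. For a function of that layer's reads and outputs, $\mathbb E_n$ denotes its integral over $w_n$ with the past held fixed.

The Azuma–Hoeffding inequality states that a sum $S$ of at most $n$ martingale differences, each bounded by one, satisfies

$$
\mathbb P(S\le-t)\le e^{-t^2/(2n)}. \tag{6}
$$

Together with the Borel–Cantelli lemma, it gives, almost surely,

$$
\frac1n\sum_{k<n}\Big[\chi(x_i^k,v_{i,k+1})-\mathbb E_k\chi(x_i^k,v_{i,k+1})\Big]\longrightarrow0 \tag{7}
$$

for each continuous $\chi$ on the product of two closed unit balls. By separability, (7) holds almost surely for all such $\chi$ at once.

## B RELATED WORK

**Aggregation across depth.** Anonymous (2026) is the closest work, and our question comes from it. Luo et al. (2026) and Balasubramanian (2026) study concentration of the depth weights in Attention Residuals. Pham et al. (2026) analyze bifurcations caused by hyper-connections.

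**Clustering with residual connections.** Nguyen et al. (2026) obtain two-cluster behaviour under a block condition on the scores, and Yi (2026) disproves the general two-cluster conjecture. Fedorov et al. (2026) and Agazzi et al. (2026) study randomly initialized layers. In our model the randomness only selects among stored vectors, so it preserves every convex $V$-invariant cone containing the input. The invariant-cone step in Theorem 4.1 follows the hemisphere arguments of Geshkovski et al. (2025) and Abella et al. (2025).

**Tools.** Positive eigenvalues are the classical obstruction to controllability with positive inputs (Brammer, 1972; Benvenuti & Farina, 2006), and the cones (4) come from that circle of ideas. The oscillation argument in Lemma 3.1 is standard for linear recurrences (Bell & Gerhold, 2007). Lemma 5.4 uses penalized minimization in the spirit of Ekeland (1974). The last step of Theorem 5.1 adapts the mean-value parametrization of exponential families (Barndorff-Nielsen, 1978).

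## C PROOFS OF THEOREMS AND LEMMAS

### C.1 Proof of Lemma 3.1

Write $u_j=\sum_\mu a_{j,\mu}e_\mu$ in a complex eigenbasis, where every $a_{j,\mu}\neq0$. Given $\theta$, let $\varrho$ be the largest modulus of an eigenvalue $\mu$ with $\theta^\top e_\mu\ne0$. Then

$$
\varrho^{-k}\langle\theta,V^ku_j\rangle=t_k+o(1),\qquad t_k=\sum_{|\mu|=\varrho}a_{j,\mu}(\theta^\top e_\mu)(\mu/\varrho)^k .
$$

Suppose that $\varrho$ is not an eigenvalue. The ratios $\mu/\varrho$ are distinct, have modulus one, and differ from $1$. Hence the bounded real sequence $t_k$ has Cesàro mean zero and positive Cesàro mean square. If $\limsup t_k\le0$, the Cesàro means of $(t_k)_+$, then of $|t_k|$, and then of $t_k^2$ would vanish. Therefore $\limsup t_k>0$, for every $j$.

For $\theta\notin E_*^\perp$, the number $\varrho$ is the spectral radius, so this case applies. Since $\{0\}\ne E_*\subset\mathcal C_i$, part (a) follows.

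For (b), it remains to consider $\theta\in G_i$ for which $\varrho$ is an eigenvalue. Then $t_k=\phi_\varrho(u_j)\langle\theta,e_\varrho\rangle$. If the numbers $\phi_\varrho(u_j)$, $j\le i$, have both signs, some $j$ makes this positive. Otherwise $\varrho\le\lambda(i)$, so $\theta$ annihilates $L_{\lambda(i)}$. Membership in $G_i$ then forces $\langle\theta,e_{\lambda(i)}\rangle>0$. Thus $\varrho=\lambda(i)$ and $t_k>0$.

For (c), take $J_i=0$ if $\mathcal C_i=\mathbb R^d$. Otherwise put $\lambda=\lambda(i)$ and $t=\langle\theta,e_\lambda\rangle$. Let $N_L$ and $N_M$ be the dual norms of the restrictions of $\langle\theta,\cdot\rangle$ to $L_\lambda$ and $M_\lambda$. Set

$$
J_i(\theta)=\frac{N_M+t_-}{N_L+t_+}.
$$

The numerator and denominator never vanish together, so $J_i$ is continuous. It is finite exactly on $G_i$. Replacing $\theta$ by $V^\top\theta/\lambda$ preserves $t$. By (3), it multiplies $N_M$ by at most $\kappa$ and $N_L$ by at least $1/\kappa$. If $t\ge0$, the numerator shrinks by the factor $\kappa$. If $t<0$, the denominator grows by the factor $1/\kappa$. In both cases $J_i(T\theta)\le\kappa J_i(\theta)$. ∎

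### C.2 Proof of Lemma 3.2

Omit the token index, and put $R(y)=|Py|/\phi(y)$. Constants may depend on the trajectory. Temperedness implies $e^{\|w_n\|}=n^{o(1)}$. The depth weights satisfy

$$
e^{-2\|w_n\|}\le(n+1)\alpha_k^n\le e^{2\|w_n\|}.
$$

Hypothesis 1 therefore gives $\phi(x^n)\ge\phi(z^n)\ge c\,e^{-2\|w_n\|}$ for some $c>0$. By the triangle inequality,

$$
R(x^n)\le\sum_{k\le n}\frac{\alpha_k^n\phi(v_k)}{\phi(z^n)}R(v_k).
$$

These coefficients sum to one and are at most $b_n/(n+1)$, where $b_n=Ce^{4\|w_n\|}$. For $q\ge1$, Jensen's inequality gives

$$
R(x^n)^q\le\frac{b_nS_n}{n+1},\qquad S_n=\sum_{k\le n}R(v_k)^q. \tag{8}
$$

By (3) and hypotheses 2 and 3, there is $\gamma>0$ such that, for $n\ge1$,

$$
R(v_{n+1})\le\kappa\frac{|Pf^n|}{\phi(f^n)}\le\frac\kappa\zeta R(x^n)+\frac{Cn^{-2\gamma}}{\phi(x^n)}\le\frac\kappa\zeta R(x^n)+C'n^{-\gamma}.
$$

Fix $\kappa_1\in(\kappa/\zeta,1)$. The last expression is at most $\max\{\kappa_1R(x^n),C''n^{-\gamma}\}$.

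Let $B$ bound the Cesàro means of $b_n$. Choose $q$ so large that $\kappa_1^qB\le1/2$ and $q\gamma\ge2$. Then

$$
S_{n+1}\le\Big(1+\frac{\kappa_1^qb_n}{n+1}\Big)S_n+C_qn^{-2}.
$$

Summation by parts gives $\sum_{k\le n}b_k/(k+1)\le B(1+\log(n+1))$. Hence $S_n=O(n^{1/2})$, and (8) yields $R(x^n)^q\le n^{-1/2+o(1)}$. Since $\phi(x^n)$ is bounded, $\|Px^n\|$ decays polynomially. ∎

### C.3 Proof of Lemma 3.3

Give each nonzero stored vector a probability proportional to $\|v_{j,k}\|e^{\langle w,\hat v_{j,k}\rangle}$. Then $g(w)$ is the mean of the unit keys, and $Dg(w)$ is their covariance. This matrix is positive semidefinite, with trace $1-\|g(w)\|^2$. Convexity, the bound $\|\nabla H\|\le1$, and (b) follow. Since $H(0)\le0$, convexity gives

$$
\langle\omega,\nabla H(\omega)\rangle\ge H(\omega)-H(0)\ge H(\omega).
$$

If $\langle\theta,v\rangle\ge c$ and $\|v\|\le1$, then $\|v\|\ge c$ and $\langle\theta,\hat v\rangle\ge c$. Keeping only such terms in the definition of $H$ proves (c).

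If $\|g\|\le\eta\le1/2$, the trace identity gives a coordinate $m$ with $\partial_mg_m\ge1/(2d)$. The function $g_m$ is nondecreasing on each line parallel to the $m$th axis. On such a line, the set where $|g_m|\le\eta$ and $\partial_mg_m\ge1/(2d)$ therefore has length at most $4d\eta$. Integrating over lines and summing over $m$ proves (d). ∎

### C.4 Proof of Theorem 4.1

Here $L_\lambda=\{0\}$, so $y=\phi(y)e+Py$ with $P=P_\lambda$. Choose $R_0>0$ so that the convex cone

$$
\mathcal D=\{y:|Py|\le R_0\phi(y)\}
$$

contains every $s_iu_i$. In (b), $R_0$ depends only on $V$ and $a$. There is $c>0$ with $\phi(y)\ge c\|y\|$ on $\mathcal D$.

(a) The cone $\mathcal D$ is invariant under $V$. By induction, all stored vectors and reads are nonzero elements of $\mathcal D$, and $\phi(v_{i,n+1})\ge\lambda c$. Lemma 3.2 applies with $\zeta=1$, successively for $i=1,\dots,N$. Since $\|x_i^n\|=1$ and $\phi(x_i^n)>0$, we have $\|x_i^n-e\|\le2\|Px_i^n\|$.

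(b) Suppose that $s_iv_{i,k}\in\mathcal D\setminus\{0\}$ for all $k\le n$. Then $s_ix_i^n$ is a unit vector of $\mathcal D$, and $\|f_i^n-x_i^n\|\le\epsilon$. For small $\epsilon$, it follows that

$$
s_i\phi(f_i^n)\ge c/2,\qquad |Pf_i^n|\le\kappa^{-1}R_0\,s_i\phi(f_i^n).
$$

By (3), $s_iv_{i,n+1}\in\mathcal D$ and $s_i\phi(v_{i,n+1})\ge\lambda c/2$. These properties therefore hold at every layer.

Tokens of opposite sign are at distance at least $2c/\|\phi\|$. Their total weight $p'$ in row $i$ is thus at most $\epsilon\|\phi\|/(2c)$. Fix $\zeta\in(\kappa,1)$. For small $\epsilon$,

$$
s_i\phi(f_i^n)\ge\zeta p_{ii}^ns_i\phi(x_i^n)+(1-\zeta)c(1-p')-\|\phi\|p'\ge\zeta p_{ii}^ns_i\phi(x_i^n).
$$

Apply Lemma 3.2 with the functional $s_i\phi$, successively in $i$, and conclude as in (a). ∎

### C.5 Proof of Proposition 4.2

Scale so that $\lambda_1=1$, and write $q(y)=\langle\hat y,e\rangle$. Only the first two tokens matter. If $\|f\|\le1$ and $\pm\langle f,e\rangle\ge t>0$, then

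$$
\pm q(Vf)\ge\psi(t):=\frac{3t}{\sqrt{1+8t^2}}.
$$

For unit reads at distance $\Delta$, the softmax satisfies

$$
p_{22}^n\ge\tfrac12,\qquad\|f_2^n-x_2^n\|\le\Delta\exp(-20\Delta^2)<0.1. \tag{9}
$$

**Step 1: Storing both signs.** Choose $u_1,u_2$ of norm $1/2$ in the plane of the first two coordinates, with positive second coordinate. Let $q(u_1)=\epsilon$ and $q(u_2)=-10\epsilon$, where $\epsilon=p_*/40$. All later vectors remain in this open half-plane, where $q$ determines the direction.

As $\beta\to\infty$, the reads and stored vectors up to any fixed layer converge to those of a hard recurrence. In it, even layers read the stored key with largest $q$, and odd layers read the one with smallest $q$. This follows by induction on the layer, because tied keys coincide.

In the hard recurrence, token 1 reads $q=\epsilon$ at odd layers. Its even reads have $q\uparrow1$. Let $a_\pm$ be the current maximum of $\pm q$ over the memory of token 2. Since $a_-\ge10\epsilon$, each odd layer has

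$$
-\langle f_2^n,e\rangle\ge(a_--\epsilon)/2\ge0.45\,a_- .
$$

At an even layer with $q(x_1^n)\ge1/2$, we have $\langle f_2^n,e\rangle\ge p_*/2-10\epsilon>0$. From then on $a_+>0$, and every even layer has $\langle f_2^n,e\rangle\ge a_+/2$.

For $0<a\le0.7$, one has $\psi(0.45a)/a=1.35/\sqrt{1+1.62a^2}>1.005$. Thus both $a_+$ and $a_-$ exceed $0.7$ by some finite layer $n_0$.

Consequently there is $c\in(0,1/2)$, independent of $\beta$, such that for large $\beta$ token 2 holds at layer $n_0$ two vectors of norm greater than $c$, one with $q>0.7$ and one with $q<-0.7$. For fixed $\beta$, continuity extends these strict inequalities to an open set of inputs in $(\mathbb R^d)^N$. We keep $q(u_1)>0$ there, so the first token's reads never vanish.

**Step 2: Keeping both signs.** Let $n\ge n_0$, and suppose that $(-1)^kq(x_2^k)\ge0.6$ for $n_0\le k<n$. By (9), the output of each such layer has norm at least $1/2$ and satisfies $(-1)^kq\ge\psi(1/2)>0.7$.

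Put $s=(-1)^n$. At least $1+\lfloor(n-n_0)/2\rfloor$ stored vectors have norm at least $c$ and $sq>0.7$. They form a fraction at least $1/(2n_0+2)$ of the memory. For large $\beta$, independently of $n$,

$$
H_2^n(se)\ge0.7-\beta^{-1}\log\frac{2n_0+2}{c}\ge0.6 .
$$

Lemma 3.3(a),(b) gives $\langle se,x_2^n\rangle\ge0.6$, which closes the induction. ∎

### C.6 Proof of Lemma 5.3

Set

$$
h=\frac b{4\sqrt d},\qquad\eta=\frac h{8Nd^2},\qquad\delta=\frac{p_*b\eta}{12},\qquad\mathfrak v=\frac{h^d}2 .
$$

Let $Q$ be the axis-parallel cube of side $h$ centered at $\beta\omega_0$. Its points are within distance $b/8$ of the center.

By Lemma 3.3(a), $\langle\omega_0,\nabla H_j(\omega_0)\rangle\ge H_j(\omega_0)\ge b$, so $\|\nabla H_j(\omega_0)\|\ge b/2$. Since $g_j$ is $1$-Lipschitz, every $w\in Q$ satisfies

$$
\langle\omega_0,g_j(w)\rangle\ge\tfrac34H_j(\omega_0),\qquad\|g_j(w)\|\le\tfrac54\|\nabla H_j(\omega_0)\|.
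$$

Thus $\langle\omega_0,x_j^n\rangle\ge\frac35\Gamma_j(\omega_0)$ whenever $w_n\in Q$.

For $l\le i$ and $w\in Q$, Lemma 3.3(a) also gives

$$
\langle\omega_0,g_l(w)\rangle\ge H_l(w/\beta)-\beta^{-1}\ge-\delta-2\beta^{-1}\ge-3\delta .
$$

By Lemma 3.3(d), the part of $Q$ on which some $\|g_l\|$ is at most $\eta$ has volume at most $4Nd^2\eta h^{d-1}=h^d/2$. On the rest of $Q$, we have $\langle\omega_0,x_l^n\rangle\ge-3\delta/\eta=-p_*b/4$ for all $l\le i$. There,

$$
\langle\omega_0,f_i^n\rangle\ge\tfrac35p_*\Gamma_j(\omega_0)-\tfrac14p_*b\ge\tfrac14p_*\Gamma_j(\omega_0).\qquad∎
$$

### C.7 Proof of Lemma 5.4

Put

$$
\Lambda'=4\Lambda/p_*,\qquad\epsilon=p_*/8,\qquad\tau=r(\Lambda')^{-1/\epsilon},\qquad c_0=\tau/\Lambda .
$$

If $H_i(\theta)\ge\Lambda'c$, take $\omega_0=\theta$.

Otherwise let $\rho(\omega)=(\|\omega-\theta\|^2+\tau^2)^{1/2}$, and minimize $H_i\rho^\epsilon$ over $\overline B(\theta,r)$. The value at the center is less than $\Lambda'c\tau^\epsilon=cr^\epsilon$. Every boundary value is at least $cr^\epsilon$. A minimizer $\omega_0$ is therefore interior, and at that point

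$$
\frac{\|\nabla H_i\|}{H_i}=\epsilon\frac{\|\nabla\rho\|}\rho\le\frac\epsilon\rho .
$$

Hence $\frac14p_*\Gamma_i(\omega_0)\ge2\rho(\omega_0)\ge\|\omega_0-\theta\|+\tau$. Finally, $\tau\ge\Lambda c$. ∎

### C.8 Proof of Lemma 5.5

In this proof and the next, take $\beta=\sigma$. The set of queries in Lemma 5.3 then lies in $\{\|w\|\le3\sigma\}$. For fixed $b$ and large $\sigma$, its Gaussian probability is at least

$$
\mathfrak v\,(2\pi\sigma^2)^{-d/2}e^{-9/2}\ge q_\sigma:=\sigma^{-d-1}. \tag{10}
$$

Let $s\in(0,1]$ be the least singular value of $V$. For $t\ge0$,

$$
\langle T\theta,f_i^n\rangle\ge t\quad\Longrightarrow\quad\langle\theta,v_{i,n+1}\rangle\ge st. \tag{11}
$$

Say that a token *acquires* $\theta$ if the conclusion of the lemma holds for that token and direction. Token $j$ trivially acquires every $\theta$ with $\langle\theta,u_j\rangle>0$.

**Transfer rule.** *If token $j\le i$ acquires $T\theta$, and every other token $l\le i$ acquires a dense set of directions, then token $i$ acquires $\theta$.*

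To prove this, let $c$ be the margin with which token $j$ acquires $T\theta$. Put $b=c/2$ and take $\delta$ from Lemma 5.3. Each other token acquires a direction within $\delta/2$ of $T\theta$. Choose $D\ge d+2$ so that, with high probability, all the corresponding vectors are stored by layer $\sigma^D$.

On this event, for $\sigma^D\le n\le2\sigma^D$, each such vector forms a fraction at least $1/(3\sigma^D)$ of its memory. Since $\sigma^{-1}\log\sigma\to0$, Lemma 3.3(c) gives, for large $\sigma$,

$$
H_j^n(T\theta)\ge b,\qquad H_l^n(T\theta)\ge-\delta\quad(l\le i).
$$

By Lemma 5.3, (10) and (11), each of these layers has conditional probability at least $q_\sigma$ of producing $\langle\theta,v_{i,n+1}\rangle\ge sp_*b/4$. The probability that all of them fail is at most $(1-q_\sigma)^{\sigma^D-1}\to0$. This proves the rule.

Now induct on $i$. Each predecessor $l$ acquires the dense set $G_l$. Repeated use of the rule with $j=i$ shows that token $i$ acquires every $\theta$ with $\langle\theta,V^ku_i\rangle>0$ for some $k$. By Lemma 3.1(a), these directions are dense.

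For general $\theta\in G_i$, choose $j$ and $k\ge1$ from Lemma 3.1(b). Token $j$ acquires $T^k\theta$, so the rule shows that token $i$ acquires $T^{k-1}\theta$. After $k-1$ further applications with $j=i$, it acquires $\theta$. ∎

### C.9 Proof of Lemma 5.6

We induct on $i$. Let $A=\{J_i\le a\}$, a compact subset of $G_i$.

**Step 1: Choice of constants.** By Lemma 3.1(c), the compact set $TA$ lies in the open set $\{J_i<a\}$. Choose $r\in(0,1/2]$ such that

$$
\theta\in A,\quad\|\omega-T\theta\|\le r\quad\Longrightarrow\quad\hat\omega\in A. \tag{12}
$$

A vector with margin $c$ in one direction has margin $c/2$ in all directions within distance $c/2$. Lemma 5.5 and compactness therefore give $c_1,D_0>0$ such that, with high probability,

$$
\text{every }\theta\in A\text{ has some }k\le\sigma^{D_0}\text{ with }\langle\theta,v_{i,k}\rangle\ge c_1. \tag{13}
$$

Set $\Lambda=8/s$ and $c=\min\{c_0(\Lambda,r,p_*),c_1/8\}$. Take $\delta$ from Lemma 5.3 with $b=c$.

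For each $l<i$, the dense set $G_l$ contains a finite $\delta/4$-net of $\mathbb S$. This net lies in a sublevel set of $J_l$. Apply the induction hypothesis and Lemma 3.3(c). After enlarging $D_0$, we obtain, with high probability,

$$
H_l^n(\omega)\ge-\delta\qquad(l<i,\ \ 1/2\le\|\omega\|\le2) \tag{14}
$$

for all $n\ge n_0:=\lceil\sigma^{D_0}\rceil$.

Put $D=D_0+2d+3$, and let $\Theta\subset A$ be a finite $c$-net of $A$. The constants $r,c,\delta,D_0,D$ and the net do not depend on $\sigma$. Consider the property

$$
\mathcal P_n:\qquad\nu_i^n(\theta,8c)\ge\sigma^{-D}\quad\text{for all }\theta\in\Theta .
$$

**Step 2: Renewal with the same margin.** Suppose that $\mathcal P_n$ and (14) hold at layer $n$. Both conditions are $\mathcal F_n$-measurable. Fix $\theta\in\Theta$. For $\omega\in\overline B(T\theta,r)$, (12) and Lemma 3.3(c) give

$$
H_i^n(\omega)\ge\tfrac12(8c-c)-\sigma^{-1}\log\frac{\sigma^D}{8c}\ge c
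$$

when $\sigma$ is large, uniformly in $n$.

Lemma 5.4, centered at $T\theta$, provides a point $\omega_0$. Lemma 5.3 applies at $\omega_0$ with $j=i$. With conditional probability at least $q_\sigma$,

$$
\langle T\theta,f_i^n\rangle\ge\langle\omega_0,f_i^n\rangle-\|\omega_0-T\theta\|\ge\Lambda c .
$$

Let $Y_n^\theta$ be the indicator of $\langle\theta,v_{i,n+1}\rangle\ge8c$. By (11), we have shown that $\mathbb E_nY_n^\theta\ge q_\sigma$.

**Step 3: All depths.** By (6), the inequalities

$$
\sum_{k=n_0}^{n-1}\big(Y_k^\theta-\mathbb E_kY_k^\theta\big)\ge-\frac{q_\sigma n}4\qquad(\theta\in\Theta,\ n\ge\sigma^D-1) \tag{15}
$$

all hold outside an event of probability at most $|\Theta|\sum_{n\ge\sigma^D-1}e^{-q_\sigma^2n/32}$. This bound tends to zero, because $q_\sigma^2\sigma^D\ge\sigma$ and $q_\sigma^{-2}$ is polynomial in $\sigma$.

Work on the event where (13)–(15) hold. For $n_0\le n\le\sigma^D-1$, a single stored vector suffices for each inequality in $\mathcal P_n$, so (13) implies $\mathcal P_n$. For larger $n$, suppose that $\mathcal P_k$ holds for $n_0\le k<n$. Step 2 and (15) give

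$$
\sum_{k=n_0}^{n-1}Y_k^\theta\ge q_\sigma(n-n_0)-\frac{q_\sigma n}4\ge\frac{q_\sigma n}2\ge\sigma^{-D}(n+1).
$$

Thus $\mathcal P_n$ holds for every $n\ge n_0$. Since $\Theta$ is a $c$-net, $\nu_i^n(\theta,c)\ge\sigma^{-D}$ for all $\theta\in A$. ∎

### C.10 Proof of Lemma 5.7

Fix $\sigma$ and a realization on which (7) holds and the conclusion of Lemma 5.6 holds with $a=1$ for every token. Such realizations have high probability. The rest of the argument is deterministic.

Call $\theta$ *recurrent* for token $i$ if (5) holds. Equivalently, $\liminf_n\nu_i^n(\theta,c)>0$ for some $c>0$. Every direction in $\{J_i\le1\}$ is recurrent.

Induct on $i$, so that each predecessor has a dense set of recurrent directions. Suppose that $T\theta$ is recurrent for token $i$, with margin $c$. Put $b=c/2$ and take $\delta$ from Lemma 5.3. Each predecessor has a recurrent direction within $\delta/2$ of $T\theta$. By Lemma 3.3(c), we can choose a scale $\beta\ge1/\delta$, now unrelated to $\sigma$, such that for all large $n$,

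$$
H_i^n(T\theta)\ge b,\qquad H_l^n(T\theta)\ge-\delta\quad(l<i).
$$

The Gaussian density is bounded below on the fixed ball $\overline B(\beta T\theta,1)$. Lemma 5.3 and (11) therefore give $\liminf_n\mathbb E_n\langle\theta,v_{i,n+1}\rangle_+>0$. By (7), $\theta$ is recurrent.

For any $\theta\in G_i$, Lemma 3.1(c) gives $J_i(T^k\theta)\le1$ for some $k$. Applying the preceding step $k$ times completes the induction. ∎

### C.11 Proof of Theorem 5.1 and Corollary 5.2

Fix a realization on which the queries are tempered, all reads are nonzero, and both (7) and the conclusion of Lemma 5.7 hold.

**Part (a).** Induct on $i$. There is nothing to prove if $\mathcal C_i=\mathbb R^d$. Otherwise put $\phi=\phi_{\lambda(i)}$ and $P=P_{\lambda(i)}$. We check the hypotheses of Lemma 3.2.

The functional $\phi$ is positive on $u_1,\dots,u_i$, and $\phi\circ V=\lambda(i)\phi$. Hence it is positive on all stored vectors and reads of these tokens. This gives hypothesis 2 with $\zeta=1$. Since $\phi(e_{\lambda(i)})=1$, the direction representing $\phi$ belongs to $G_i$, and Lemma 5.7 gives hypothesis 1. Hypothesis 3 follows from the induction, because $\mathcal C_j\subset\mathcal C_i\subset\ker P$ for $j<i$.

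Thus $\|Px_i^n\|$ decays polynomially. Since $x_i^n-Px_i^n\in\mathcal C_i$, this proves (a).

**Part (b).** Let $E$ be the linear span of $\mathcal C_i$. Choose a unit vector $y\in O$ in the interior of $\mathcal C_i$ relative to $E$. Choose a continuous $\chi:\mathbb R^d\to[0,1]$, supported in $O$ and equal to one near $y$. By (7), it suffices to prove $\liminf_n\mathbb E_n\chi(x_i^n)>0$.

Suppose instead that these expectations tend to zero along a subsequence. The measures

$$
\mathsf m_n=\frac1{n+1}\sum_{k\le n}\|v_{i,k}\|\,\delta_{\hat v_{i,k}}
$$

on $\mathbb S$ have mass at most one. Pass to a further subsequence on which they converge weakly to a measure $\mathsf m$.

The cone $\mathcal C_i$ is convex and $V$-invariant, and it contains $\mathcal C_j$ for $j\le i$. Part (a) therefore implies $\operatorname{dist}(v_{i,k},\mathcal C_i)\to0$, so $\mathsf m$ is supported in $\mathcal C_i$. Lemma 5.7 gives $\int\langle\theta,\xi\rangle_+\,d\mathsf m(\xi)>0$ for every $\theta\in G_i$.

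Consider the convex function

$$
\Psi(w)=\int e^{\langle w,\xi\rangle}\,d\mathsf m(\xi)-\langle w,y\rangle,\qquad w\in E.
$$

It tends to infinity along the ray through each unit vector $\theta\in E$. Indeed, if $\theta\in G_i$, the integral grows exponentially. If $\theta\notin G_i$, then $y+t\theta\in\mathcal C_i$ for small $t>0$ forces $\langle\theta,y\rangle\le-t<0$.

A finite convex function with this property has bounded sublevel sets. Hence $\Psi$ has a minimizer $w_*$, and

$$
\int\xi\,e^{\langle w_*,\xi\rangle}\,d\mathsf m(\xi)=y .
$$

The read $x_i^n$ produced by a query $w$ is the direction of $\int\xi e^{\langle w,\xi\rangle}d\mathsf m_n(\xi)$. Along the subsequence, these integrals converge locally uniformly in $w\in\mathbb R^d$. There is therefore a fixed ball around $w_*$ in $\mathbb R^d$ on which $\chi(x_i^n)=1$ for all large $n$ in the subsequence. This ball has positive Gaussian probability, a contradiction. This proves (b), and (a) and (b) together identify the limit set.

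**The corollary.** Every $\mathcal C_i$ contains the nonzero subspace $E_*$. Each limit set thus contains antipodal points, so no token converges.

If $j<i$ and $\mathcal C_j\ne\mathcal C_i$, then (4) shows that $\mathcal C_i$ contains the span of $\mathcal C_j$. Let $y$ be the outer unit normal to $\mathcal C_j$ within that span. Token $i$ accumulates at $y$, which is at distance at least $\sqrt2$ from $\mathcal C_j\cap\mathbb S$. This proves the separation.

Finally, for independent symmetric embeddings, the first $i$ coefficients along a given eigenvector have a common sign with probability $2^{1-i}$. A union bound over the at most $d$ positive eigenvalues completes the proof. ∎
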